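# Modular Conformal Calibration by Counting

Claude

*Autonomous unpublished manuscript*

## Abstract

A recalibrated regression model is only trustworthy if its probabilities hold up on new data. Marx, Zhao, Neiswanger and Ermon (2022) proved such a guarantee for modular conformal calibration (MCC): with $n$ calibration examples, every $\lambda$-accurate interpolation algorithm has calibration error at most $(1+\lambda)/(n+1)$. We give a simpler, self-contained proof with the same hypotheses and the same constant. We hold out each example in turn, count how many receive a predicted probability of at most $p$, and bound the count by inspecting two examples. The proof uses no rank distribution, conditioning, rounding, or auxiliary randomness. It also shows that the same bound holds for leave-one-out predictions on every dataset with distinct scores.

## 1 Introduction

Decisions made from a probabilistic forecast rely on its quantiles being right: the label should fall below the predicted 80th percentile about 80% of the time. Recalibration methods use held-out data to give an existing model this property (Kuleshov et al., 2018; Vovk et al., 2019). Marx et al. (2022) placed many of these methods in one framework, MCC, and their main theorem (Theorem 1 of that paper) bounds the calibration error of all of them.

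The usual arguments for such bounds pass through the rank of the test score. They find the distribution of this discrete variable, then translate it into a statement about a continuous probability level by rounding or smoothing. This raises a question: *can we bound the calibration error directly, with no translation step?*

We show that we can. Our contributions are:

1. We prove the MCC calibration theorem in full, including randomized interpolation, from one averaging identity and two one-line inequalities. The entire proof is Appendix A.1, and it invokes no outside result.
2. We show that the theorem is the average of a deterministic statement about leave-one-out predictions, and that its constant cannot be lowered.
3. We compare the proof step by step with the original proof and with the shortest alternative we know.

## 2 Background

Let $(X_1,Y_1),\dots,(X_{n+1},Y_{n+1})$ be i.i.d. copies of a pair $(X,Y)\in\mathcal X\times\mathbb R$, where $n\ge1$. The first $n$ pairs are the calibration data and the last is the test example. From the calibration data we build a predictor $H$, where $H[x](y)$ estimates $\Pr(Y\le y\mid X=x)$. All maps are assumed measurable.

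**Calibration.** For a good predictor, the value it assigns to the test label should be close to uniformly distributed.

**Definition 1.** The predictor $H$ is *$\epsilon$-calibrated* if

$$\big|\Pr\big(H[X_{n+1}](Y_{n+1})\le p\big)-p\big|\le\epsilon\qquad\text{for every }p\in[0,1].$$

As in Marx et al. (2022), the probability is over the calibration data, the test example, and any randomness in the algorithm.

**Related Work.** The closest work is Marx et al. (2022), to whom the framework, both definitions, and Theorem 1 are due. Several particular interpolation rules have their own analyses. A randomized step function is exactly calibrated (Vovk et al., 2005, 2019). Dheur and Ben Taieb (2023) and Wang et al. (2026) obtain conformal guarantees for deterministic step functions. Tudor et al. (2026) bound the calibration error of tail-corrected, continuous, and quantile-matched conformal predictive distributions.

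Our tools are also known. Writing an error probability as the expected fraction of "strange" examples is a standard device in conformal prediction (Vovk et al., 2005), and we use it in the form found in the jackknife+ analysis of Barber et al. (2021). Bounding a set through its most extreme member is a familiar way to prove that rank-based p-values are valid (e.g., Harrison, 2012). Lei et al. (2018) study leave-one-out coverage for their rank-one-out intervals, and Allen et al. (2025) derive conformal guarantees from in-sample calibration. Our contribution is to apply the count directly to the outputs of an arbitrary approximate interpolation algorithm, which gives both sides of the MCC bound with no intermediate statement.

## 3 Calibration by Counting

We first work through a small case, then state the general result.

### 3.1 Warm-up

Take $n=9$ and $p=0.45$. Suppose each example has a real score, with no ties. Given nine scores, our algorithm fits a nondecreasing function that sends the $i$-th smallest to $i/10$.

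1. Hold out each of the ten examples in turn and fit the function to the other nine. Call the example *low* if this function sends its score to at most $0.45$.
2. There cannot be six or more low examples. The largest would exceed five of the scores used to fit its function, so it would receive at least $0.5$.
3. There cannot be three or fewer. The smallest example that is not low would lie below the fourth smallest score used to fit its function, so it would receive at most $0.4$.

So four or five examples are low, whatever the data. Every example has the same chance of being low, so the test example is low with probability between $0.4$ and $0.5$.

### 3.2 The Calibration Guarantee

An MCC algorithm has three components.

1. **Base predictor.** A fixed function $f:\mathcal X\to\mathcal R$ into any space. If $f$ was trained on independent data, we regard that data as fixed.
2. **Calibration score.** A function $\varphi:\mathcal R\times\mathbb R\to\mathbb R$ that is increasing in its second argument. We write $S_i=\varphi(f(X_i),Y_i)$.
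3. **Interpolation algorithm.** A map $\psi$ that takes $n$ real inputs and returns a nondecreasing function $q:\mathbb R\to[0,1]$. It may use a random seed independent of the data.

MCC fits $q=\psi(S_1,\dots,S_n)$ and outputs $H[x](y)=q(\varphi(f(x),y))$.

**Definition 2.** Let $\lambda\ge0$. The algorithm $\psi$ is *$\lambda$-accurate* if, for all distinct inputs with sorted values $u_{(1)}<\dots<u_{(n)}$, its output $q$ satisfies

$$\frac{i-\lambda}{n+1}\le q(u_{(i)})\le\frac{i+\lambda}{n+1},\qquad i=1,\dots,n.\tag{1}$$

For randomized $\psi$, this is required with probability one over the seed.

**Theorem 1** (Marx et al., 2022). *If $\psi$ is $\lambda$-accurate and $\varphi(f(X),Y)$ has an absolutely continuous distribution, then the MCC predictor $H$ is $\frac{1+\lambda}{n+1}$-calibrated.*

The proof, given in Appendix A.1, is the warm-up with general $n$, $p$ and $\lambda$. The constant it produces is the best possible throughout the range in which it is at most $1$.

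**Proposition 1.** *For every $n\ge 1$ and $\lambda\in[0,n]$, there are a data distribution and an MCC algorithm satisfying the hypotheses of Theorem 1 whose calibration error at some level $p$ equals $\frac{1+\lambda}{n+1}$.*

Appendix A.2 gives the example.

## 4 Comparing Proofs of Calibration

We now identify which steps the counting proof removes, and what else it shows.

### 4.1 Connection to Rank Arguments

**Rounding.** Marx et al. (2022) turn (1) into two implications that compare the test score with order statistics. They choose the indices $\lceil(n+1)p+\lambda\rceil$ and $\lfloor(n+1)p-\lambda\rfloor$, adding infinite scores for indices out of range. For each index they condition on the unordered sample and use the uniformity of the test rank. Finally, they bound the two rounding errors.

**Smoothing.** A shorter route uses the smoothed conformal p-value (Vovk et al., 2005, 2019). We have not seen it written out for general $\lambda$, but it follows from standard facts, so we treat it as known. Let $K$ be the number of calibration scores below $S_{n+1}$, and let $V$ be an independent uniform variable on $[0,1]$. One shows that:

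1. $K$ is uniform on $\{0,\dots,n\}$.
2. $U=(K+V)/(n+1)$ is uniform on $[0,1]$.
3. $K-\lambda\le(n+1)\,q(S_{n+1})\le K+1+\lambda$, with the cases $K=0$ and $K=n$ checked separately.
4. Hence $q(S_{n+1})$ is within $\frac{1+\lambda}{n+1}$ of $U$, and this bound transfers to their distribution functions.

**Counting.** The symmetry that proves step 1 applies equally well to the event in Definition 1, and we use it there instead. What remains is the estimate of step 3, for two examples. Steps 2 and 4 disappear, and the only new move is to take a maximum and a minimum. Table 1 summarizes the comparison.

| Ingredient | Rounding | Smoothing | Counting |
|---|:-:|:-:|:-:|
| Symmetry of the $n+1$ examples | ✓ | ✓ | ✓ |
| Monotonicity and (1), once per side | ✓ | ✓ | ✓ |
| Distribution of the test rank | ✓ | ✓ | |
| Conditioning on the unordered sample | ✓ | | |
| Rounded indices and their error bounds | ✓ | | |
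| An auxiliary variable and its distribution | | ✓ | |
| Transfer from a coupling to distribution functions | | ✓ | |
| Choice of a largest and a smallest score | | | ✓ |

*Table 1. Ingredients of three proofs of Theorem 1.*

### 4.2 Consequences of the Count

Two further facts can be read off from Appendix A.1.

**Observation 1 (On Individual Datasets).** Inequality (3) of the proof makes no use of the data distribution. Take any $n+1$ distinct scores and any $\lambda$-accurate $\psi$. The empirical distribution function of the $n+1$ leave-one-out values is then within $\frac{1+\lambda}{n+1}$ of the uniform distribution function at every $p$. For randomized $\psi$, this holds almost surely over the seed.

**Observation 2 (On the Hypotheses).** The i.i.d. assumption and absolute continuity serve only to make the scores exchangeable and to make (1) available. The same proof therefore covers any exchangeable scores, even with ties, provided that (1) holds almost surely at the sorted calibration scores, listed with multiplicity.

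## 5 Discussion

The MCC guarantee reflects a property of finite datasets: a monotone function that is nearly correct at its inputs leaves little freedom in how many held-out examples fall below a given level. Probability is needed only to say that the test example is as likely to be among them as any other. Like the original theorem, the result averages over the calibration data and does not assert calibration conditional on that data or on the features.

## References

Allen, S., Gavrilopoulos, G., Henzi, A., Kleger, G.-R., and Ziegel, J. In-sample calibration yields conformal calibration guarantees. arXiv:2503.03841, 2025.

Barber, R. F., Candès, E. J., Ramdas, A., and Tibshirani, R. J. Predictive inference with the jackknife+. *Annals of Statistics*, 49(1), 2021.

Dheur, V. and Ben Taieb, S. A large-scale study of probabilistic calibration in neural network regression. In *ICML*, 2023.

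Harrison, M. T. Conservative hypothesis tests and confidence intervals using importance sampling. *Biometrika*, 99(1), 2012.

Kuleshov, V., Fenner, N., and Ermon, S. Accurate uncertainties for deep learning using calibrated regression. In *ICML*, 2018.

Lei, J., G'Sell, M., Rinaldo, A., Tibshirani, R. J., and Wasserman, L. Distribution-free predictive inference for regression. *Journal of the American Statistical Association*, 113(523), 2018.

Marx, C., Zhao, S., Neiswanger, W., and Ermon, S. Modular conformal calibration. In *ICML*, 2022. arXiv:2206.11468.

Tudor, D. A., Kurowicka, D., Negyesi, B., and Zoller, V. Retrieving predictive densities from conformal predictive distributions. arXiv:2609.23350, 2026.

Vovk, V., Gammerman, A., and Shafer, G. *Algorithmic Learning in a Random World*. Springer, 2005.

Vovk, V., Petej, I., Toccaceli, P., and Gammerman, A. Conformal calibrators. arXiv:1902.06579, 2019.

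Wang, W.-T., Tzeng, S., Fan, Y.-T., and Huang, H.-C. Calibrated predictive distributions from sample-based generators. arXiv:2609.19035, 2026.

## Appendix A: Proofs

### A.1 Proof of Theorem 1

**Theorem 1.** *If $\psi$ is $\lambda$-accurate and $\varphi(f(X),Y)$ has an absolutely continuous distribution, then the MCC predictor $H$ is $\frac{1+\lambda}{n+1}$-calibrated.*

*Proof.* Let $q_j$ be the output of $\psi$ on the list $S_1,\dots,S_{n+1}$ with $S_j$ deleted, using the same seed for every $j$ if $\psi$ is randomized. Almost surely the scores are distinct, so every $q_j$ satisfies (1).

Fix $p\in[0,1]$. Call an index $j$ *low* if $q_j(S_j)\le p$, and let $N$ be the number of low indices. Moving $S_j$ to the end of the list leaves the distribution of the list unchanged, so all indices are low with the same probability. Since $H[X_{n+1}](Y_{n+1})=q_{n+1}(S_{n+1})$,

$$\Pr\big(H[X_{n+1}](Y_{n+1})\le p\big)=\frac{\mathbb E[N]}{n+1}.\tag{2}$$

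We claim that, almost surely,

$$\frac{N-1-\lambda}{n+1}\le p\le\frac{N+1+\lambda}{n+1}.\tag{3}$$

The left inequality is trivial if $N\le1$. Otherwise, let $j$ be the low index with the largest score. The other $N-1$ low scores are among the inputs used to fit $q_j$, so the $(N-1)$-th smallest input $u$ is at most $S_j$. By (1) and monotonicity,

$$\frac{N-1-\lambda}{n+1}\le q_j(u)\le q_j(S_j)\le p.$$

The right inequality is trivial if $N\ge n$. Otherwise, let $k$ be the non-low index with the smallest score. Only the $N$ low scores can be smaller than $S_k$, so the $(N+1)$-th smallest input $v$ used to fit $q_k$ is at least $S_k$. By monotonicity and (1),

$$p<q_k(S_k)\le q_k(v)\le\frac{N+1+\lambda}{n+1}.$$

This proves (3). Taking expectations in (3) and applying (2) gives the theorem. ∎

### A.2 Proof of Proposition 1

*Proof.* Let $Y$ be uniform on $[0,1]$ and let $\varphi(f(x),y)=y$. On inputs $u_1,\dots,u_n$, let $\psi$ return the distribution function

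$$q(s)=\begin{cases}\dfrac{\min\big(\#\{i:u_i\le s\},\;n-\lambda\big)}{n+1}, & s<u_{(n)}+1,\\[2mm] 1, & s\ge u_{(n)}+1.\end{cases}$$

This algorithm is $\lambda$-accurate because $i-\lambda\le\min(i,n-\lambda)\le i$ for $1\le i\le n$. Almost surely $S_{n+1}<1+\max_{i\le n}S_i$, so $q(S_{n+1})\le p$ for $p=\frac{n-\lambda}{n+1}$. The calibration error at this level is $1-p=\frac{1+\lambda}{n+1}$. ∎
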